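# A Short Proof of Evidence Collapse in Multivariate Bayesian Last Layer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the joint minimization theorem of Wang, Kawasaki, Damblin and Daniel: maximizing the evidence of a Bayesian last layer over its prior mean and covariance yields a point mass at the least squares solution. We write the evidence as the average of a cosine, which contains only the mean, times an exponential, which contains only the covariance. The theorem then follows from $\cos\le1$, the monotonicity of the exponential and Hölder's inequality. The matrix-T version follows by integration and a scalar minimization.

**Keywords:** Bayesian Last Layer, Multivariate regression, Empirical Bayes, Characteristic function, Matrix-T distribution.

## 1. Introduction

This paper concerns the regression model

$$y=A\phi(x)+\sigma(x)\varepsilon,\qquad \varepsilon\sim\mathcal N(0,V),$$

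with output $y\in\mathbb R^p$, features $\phi(x)\in\mathbb R^d$ and noise scale $\sigma(x)>0$. In a Bayesian Last Layer (BLL) model, $\phi$ and $\sigma$ are neural networks, and $A$ has a matrix-Normal prior with mean $M$ and column covariance $K$.

It is natural to choose $M$ and $K$ by maximizing the evidence, that is, the marginal density of the data. The main theorem of Wang et al. [2024], titled "Joint minimization", explains why this fails. For every $K$, the best $M$ is the least squares solution $\hat M$. At $\hat M$, the negative log-evidence is concave and strictly increasing in $K$. The optimum is therefore $K=0$, which leaves no epistemic uncertainty.

### 1.1. Backgrounds and Related Works

**Degenerate empirical Bayes.** The evidence is an average of likelihoods, so it cannot exceed the maximal likelihood. Petrone et al. [2014] use this bound and exhibit the collapse for a scalar Gaussian mean. Loaiza-Ganem et al. [2025] use it for unrestricted priors on network weights. The bound locates the joint optimum. It does not give the best $M$ at a fixed $K\ne0$, nor monotonicity or concavity in $K$.

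**Closed-form arguments.** Wang et al. work with the inverse and the determinant of the marginal covariance $\Omega$. Their Woodbury step can be replaced by the classical criterion for ordinary and generalized least squares to agree [Rao, 1967; Kruskal, 1968]. The dependence on $K$ then still requires a separate study of $\ln|\Omega|$. For scalar outputs, Peña and Berger [2017] give a closed form of the evidence and note that optimizing the prior mean centers the prior at the maximum likelihood estimate. Least squares under Student-T errors is treated by Zellner [1976].

**Gaussian integrals.** Our tools are classical. Writing a Gaussian function as a characteristic function and exchanging two averages is Parseval's relation [Feller, 1971, Section XV.3], known in physics as the Hubbard–Stratonovich transformation. Applying Hölder's inequality to a Gaussian integral is the device by which Beckenbach and Bellman [1961] prove concavity of the log-determinant. Our contribution is to observe that one such integral contains the whole theorem.

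### 1.2. Contributions

Section 2 gives a formula for the evidence and the joint minimization theorem that follows from it. The table compares the ingredients of the two proofs.

| Claim | Wang et al. | This paper |
|---|---|---|
| $\hat M$ is optimal for every $K$ | matrix derivative, Woodbury identities | $\cos\le1$ |
| Form of the loss at $\hat M$ | reduction of $\Omega^{-1}$ to a projector | $\cos0=1$ |
| Strict increase in $K$ | monotonicity of the log-determinant, a singular value lemma | $e^{-t}$ decreases |
| Concavity in $K$ | concavity of the log-determinant (quoted) | Hölder's inequality |
| $V$ unknown | two further gradients and two Hessians | integration over $V$, one scalar derivative |

Section 3 treats unknown $V$. It also supplies a nondegeneracy condition that the original matrix-T statement needs. Appendix A contains the complete proofs, which use no result of Wang et al.

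## 2. Bayesian Last Layer Model and Parameter Estimation

Place the $N$ outputs and feature vectors in the columns of $Y\in\mathbb R^{p\times N}$ and $\Phi\in\mathbb R^{d\times N}$. **We assume throughout that $\Phi$ has rank $d$.** This follows from the hypothesis of Wang et al. that $N\ge\max(d,p)$ and $\Phi$ has full rank.

We write $\langle T,X\rangle=\operatorname{tr}(T^\top X)$, $|\cdot|$ for the determinant and $\succeq$ for the Löwner order on symmetric matrices. Square roots are symmetric.

| Symbol | Definition |
|---|---|
| $D$ | $\operatorname{diag}[\sigma^2(x_i)]\succ0$ |
| $G$ | $\Phi D^{-1}\Phi^\top\succ0$ |
| $\hat M$ | $YD^{-1}\Phi^\top G^{-1}$, the weighted least squares solution |
| $S$ | $(Y-\hat M\Phi)D^{-1}(Y-\hat M\Phi)^\top$ |
| $\Omega$ | $D+\Phi^\top K\Phi$ |
| $E$ | $Y-M\Phi$ |

### 2.1. Bayesian Regression

For $V\succ0$ and $K\succeq0$, let $\mathcal N(M,V,K)$ be the law of $X=M+V^{1/2}ZK^{1/2}$, where $Z$ has independent standard normal entries. The scalar $\langle T,X\rangle$ is normal with variance $\operatorname{tr}(VTKT^\top)$, so

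$$\mathbb E\,e^{i\langle T,X\rangle}=\exp\Big(i\langle T,M\rangle-\tfrac12\operatorname{tr}(VTKT^\top)\Big).\tag{1}$$

The model is $Y=A\Phi+\mathcal E$, with independent $A\sim\mathcal N(M,V,K)$ and $\mathcal E\sim\mathcal N(0,V,D)$. In this section $V$ is known. The likelihood and the evidence are

$$\ell(A)\propto\exp\Big(-\tfrac12\operatorname{tr}\big[V^{-1}(Y-A\Phi)D^{-1}(Y-A\Phi)^\top\big]\Big),\qquad m(M,K)=\mathbb E_A\,\ell(A).$$

Multiplying the characteristic functions of $A\Phi$ and $\mathcal E$ gives $Y\sim\mathcal N(M\Phi,V,\Omega)$. Hence the loss studied by Wang et al. is

$$\mathcal L(M,K):=\frac p2\ln|\Omega|+\frac12\operatorname{tr}\big(\Omega^{-1}E^\top V^{-1}E\big)=-\ln m(M,K)+\text{const}.\tag{2}$$

We use only the last expression.

### 2.2. Study of the Evidential Loss Function

Introduce an auxiliary $p\times d$ random matrix and a positive weight:

$$W\sim\mathcal N(0,I_p,G),\qquad h_K(W)=e^{-\frac12\operatorname{tr}(WKW^\top)}.$$

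The law of $W$ does not depend on $M$, $K$ or $V$.

**Proposition 1 (Cosine formula).** *For every $M$ and every $K\succeq0$,*

$$m(M,K)=\ell(\hat M)\;\mathbb E\Big[\cos\big\langle W,\,V^{-1/2}(M-\hat M)\big\rangle\;h_K(W)\Big].\tag{3}$$

The cosine is identically $1$ exactly when $M=\hat M$. The weight decreases in $K$, and its logarithm is linear in $K$. These facts give the main result.

**Theorem 2 (Joint minimization).**

1. *For every $K\succeq0$, the unique minimizer of $\mathcal L(\cdot,K)$ is the least squares solution $\hat M$. It does not depend on $K$ and is unbiased. Thus*
$$\min_{M,K}\mathcal L(M,K)=\min_K\mathcal L(\hat M,K).$$
2. *The function $K\mapsto\mathcal L(\hat M,K)$ is strictly concave on $K\succeq0$, and*
$$\mathcal L(\hat M,K)>\mathcal L(\hat M,K')\quad\text{whenever } K\succeq K'\succeq0,\ K\ne K'.$$
*Consequently $(\hat M,0)$ is the unique global minimizer.*

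If $K$ is restricted to be positive definite, the minima become infima, approached as $K\to0$. The statement is slightly stronger than the original: it allows singular $K$ and $K-K'$, gives strict concavity, and does not need $N\ge p$.

**Remark (Unrelated covariances).** Wang et al. also discuss, in their Section 2.3, a noise covariance $U\succ0$ different from the prior's $V$. The evidence is then in general not matrix-Normal, and their theorem does not cover it. The proof of Proposition 1 still gives (3), with $U^{-1/2}$ inside the cosine and the weight $h_K(V^{1/2}U^{-1/2}W)$. Theorem 2 therefore holds for $-\ln m$ in this model, with the same proof.

## 3. Extension to Matrix-T Distribution

### 3.1. Bayesian Regression

Fix $\nu>2p$ and put $\nu'=\nu-p-1>0$. Let $V$ now have the Inverse Wishart density

$$c_\nu\,|\Psi|^{\nu'/2}\,|V|^{-\nu/2}\,e^{-\frac12\operatorname{tr}(V^{-1}\Psi)},\qquad\Psi\succ0,\tag{4}$$

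where $c_\nu$ does not depend on $\Psi$. For $\nu>2p+2$ its mean is $\Psi/(\nu'-p-1)$ [Gupta and Nagar, 1999, Section 3.4].

Write $m_V$ for the evidence of Section 2 at a given $V$. The new evidence is $\mathbb E_V\,m_V(M,K)$. As a function of $V$, the product of $m_V$ and (4) is proportional to (4) with parameters $\nu+N$ and $\Psi+E\Omega^{-1}E^\top$. So, up to a constant, $-\ln\mathbb E_V\,m_V(M,K)$ is the matrix-T loss of Wang et al.:

$$\mathcal L_T(M,K,\Psi)=\frac p2\ln|\Omega|-\frac{\nu'}2\ln|\Psi|+\frac{\nu'+N}2\ln\big|\Psi+E\Omega^{-1}E^\top\big|.\tag{5}$$

### 3.2. Parameter Estimation

Let $P=I_N-D^{-1/2}\Phi^\top G^{-1}\Phi D^{-1/2}$ be the orthogonal projector onto the kernel of $\Phi D^{-1/2}$. Since $(Y-\hat M\Phi)D^{-1/2}=YD^{-1/2}P$, the estimator of Wang et al. can be written as

$$\hat\Psi:=\frac{\nu'}N\,YD^{-1/2}PD^{-1/2}Y^\top=\frac{\nu'}N\,S.$$

**Theorem 3 (Joint minimization: $V$ unknown).**

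1. *For every $K\succeq0$ and $\Psi\succ0$, the unique minimizer of $\mathcal L_T(\cdot,K,\Psi)$ is $\hat M$. The function $K\mapsto\mathcal L_T(\hat M,K,\Psi)$ is strictly concave and strictly increasing, as in Theorem 2.*
2. *If $S\succ0$, then for every $K\succeq0$ the unique minimizer in $(M,\Psi)$ is $(\hat M,\hat\Psi)$. Hence $(\hat M,0,\hat\Psi)$ is the unique global minimizer. If $S$ is singular, the loss is unbounded below.*
3. *Under the model, $S\succ0$ almost surely when $N\ge d+p$. When $N<d+p$, $S$ is always singular. For $\nu>2p+2$,*
$$\mathbb E\,\hat\Psi=\frac{N-d}N\cdot\frac{\nu'}{\nu'-p-1}\,\Psi.$$

**Remark.** The original statement assumes only $N\ge\max(d,p)$ and full rank, although its proof inverts $S$. That assumption allows $N=d$, where $S=0$. Theorem 3 shows that $S\succ0$ is exactly the condition for a minimizer to exist. The restriction $\nu>2p+2$, which makes the mean of $V$ finite, is implicit in the original bias formula.

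## 4. Discussion and Conclusion

Formula (3) separates the two ways in which a prior loses evidence. Moving the mean away from $\hat M$ makes the integrand oscillate, and enlarging the covariance damps it. The weight does not involve $V$, which is why the matrix-T case needs no new argument for $M$ or $K$.

The argument has two limits.

- The rank condition is needed for uniqueness. Without it, the evidence is constant along directions of $M$ that $\Phi$ annihilates.
- Monotonicity in $K$ is asserted only at $\hat M$. For any other fixed mean the cosine changes sign, and damping can increase the evidence. This is consistent with the use of a fixed mean as a stabilizer by Wang et al.

## Appendix A. Proofs and Technical Details

### A.1. Proposition 1

*Proof.* By the definition of $\hat M$, we have $(Y-\hat M\Phi)D^{-1}\Phi^\top=0$. The cross terms therefore vanish when the exponent of $\ell$ is expanded about $\hat M$, and

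$$\frac{\ell(A)}{\ell(\hat M)}=e^{-\frac12\operatorname{tr}[V^{-1}(A-\hat M)G(A-\hat M)^\top]}=\mathbb E_W\,e^{i\langle W,\,V^{-1/2}(A-\hat M)\rangle}.$$

The second equality is (1) for $W$. Now average over $A\sim\mathcal N(M,V,K)$, independent of $W$. The integrand has modulus $1$, so the two averages commute. Applying (1) to $A$ with $T=V^{-1/2}W$ gives

$$\frac{m(M,K)}{\ell(\hat M)}=\mathbb E_W\Big[e^{i\langle W,\,V^{-1/2}(M-\hat M)\rangle}\,h_K(W)\Big].$$

Take real parts. ∎

### A.2. Theorem 2

*Proof.* Since $G\succ0$, the density of $W$ is positive everywhere. An inequality between two distinct bounded continuous functions of $W$ therefore becomes strict on averaging.

*Statement 1.* The cosine in (3) is at most $1$, and it is identically $1$ only for $M=\hat M$. As $h_K>0$,

$$m(M,K)<m(\hat M,K)=\ell(\hat M)\,g(K)\quad\text{for }M\ne\hat M,\qquad g(K):=\mathbb E\,h_K(W).\tag{6}$$

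Also $\mathbb EY=M\Phi$, so $\mathbb E\hat M=MGG^{-1}=M$.

*Statement 2.* By (2) and (6), $\mathcal L(\hat M,K)=-\ln g(K)+\text{const}$. Let $K\ne K'$. Then $h_K\ne h_{K'}$, because a symmetric matrix is determined by its quadratic form.

If $K\succeq K'$, then $h_K\le h_{K'}$, so $g(K)<g(K')$. This is strict monotonicity, and taking $K'=0$ identifies the global minimizer.

For any $K\ne K'$ and $0<t<1$, Hölder's inequality gives

$$g\big(tK+(1-t)K'\big)=\mathbb E\big[h_K^{\,t}\,h_{K'}^{\,1-t}\big]<g(K)^t\,g(K')^{1-t}.$$

The inequality is strict because $h_K$ and $h_{K'}$ are continuous, distinct and both equal to $1$ at $W=0$, so they are not proportional. Taking $-\ln$ gives strict concavity. ∎

### A.3. Theorem 3

*Proof. Statement 1.* Relation (6) holds for each $V$ with the same function $g$, and $g(0)=1$. Integrate it over $V$ and take $-\ln$. For $M\ne\hat M$ this gives

$$\mathcal L_T(M,K,\Psi)>\mathcal L_T(\hat M,K,\Psi)=-\ln g(K)+\mathcal L_T(\hat M,0,\Psi).\tag{7}$$

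The required properties of $-\ln g$ were proved in A.2.

*Statement 2.* By (7) and (5), it remains to minimize

$$F(\Psi):=2\mathcal L_T(\hat M,0,\Psi)-p\ln|D|=(\nu'+N)\ln|\Psi+S|-\nu'\ln|\Psi|.$$

If $S\succ0$, let $\lambda_1,\dots,\lambda_p>0$ be the eigenvalues of $S^{-1/2}\Psi S^{-1/2}$. Then

$$F(\Psi)=N\ln|S|+\sum_{j=1}^p\big[(\nu'+N)\ln(1+\lambda_j)-\nu'\ln\lambda_j\big].$$

The $j$-th summand has derivative $(N\lambda_j-\nu')/(\lambda_j(1+\lambda_j))$, so its unique minimizer is $\lambda_j=\nu'/N$. All the eigenvalues take this value exactly when $\Psi=\hat\Psi$.

If $S$ has $k\ge1$ zero eigenvalues, then $F(S+\epsilon I_p)=Nk\ln\epsilon+O(1)\to-\infty$ as $\epsilon\downarrow0$.

*Statement 3.* The projector $P$ has rank $N-d$, so $S$ is singular when $N<d+p$.

Write $P=QQ^\top$, where $Q$ has $N-d$ orthonormal columns. Write $Y=A\Phi+V^{1/2}ZD^{1/2}$, with $Z$ standard normal and independent of $(A,V)$. Since $\Phi D^{-1/2}Q=0$,

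$$S=V^{1/2}(ZQ)(ZQ)^\top V^{1/2}.$$

The $p\times(N-d)$ matrix $ZQ$ has independent standard normal entries. It has rank $p$ almost surely when $N-d\ge p$, and then $S\succ0$. Finally, for $\nu>2p+2$,

$$\mathbb ES=(N-d)\,\mathbb EV=\frac{N-d}{\nu'-p-1}\,\Psi.$$

Multiplying by $\nu'/N$ gives the formula for $\mathbb E\hat\Psi$. ∎
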